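\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title[Sharp rates for Monge splines]{Sharp rates and attainment for the Monge formulation of cubic splines on the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

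\begin{abstract}
The Monge and Kantorovich formulations of cubic splines on the Wasserstein space are known to have the same value. We determine how regular an almost optimal Monge flow can be. For regular data, flows which are $L$-Lipschitz in space and match all the marginals exactly reach the Kantorovich value up to $O(L^{-2/3})$, in every dimension and for any number of marginals. Under an $L^p$ bound on the gradient the exponent is $2p/(3p-2)$. A single example with smooth positive densities shows that all these exponents are sharp. We also prove that the Monge infimum is attained for all nondegenerate Gaussian data.
\end{abstract}
\maketitle

\section{Introduction}

We give a sharp quantitative form of the relaxation theorem of Benamou, Gallou\"et and Vialard \cite[Theorem 1]{BGV}. That theorem concerns the interpolation of probability measures $\rho_1,\dots,\rho_n$ on $\R^d$ with least mean squared acceleration. It states that the infimum over deterministic flows equals the minimum over measures on paths. The flows in its proof are only Borel maps. We replace them by Lipschitz flows and find the exact trade-off between cost and regularity: an excess cost $\delta$ can be achieved with a Lipschitz constant of order $\delta^{-3/2}$, and in general with no smaller one. The exponent depends neither on $d$ nor on $n$, and the upper bound holds for every multimarginal cost of class $C^2$.

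Splines on the path space were introduced in \cite{BGV} and, independently, in \cite{CCG}. The equality of the Monge and Kantorovich values for measurable maps holds in great generality \cite{Pratelli}, but optimal maps may fail to exist. An example with an atomic final measure is given in \cite{BGV}, where the atomless case is left open. For three marginals the spline cost is, after a dilation of each variable, the repulsive harmonic cost. For that cost Gerolin, Kausamo and Rajala \cite{GKR} found absolutely continuous data, with disconnected supports, that have no optimal map, while fractal optimal maps exist for uniform marginals \cite{DGN}. Chewi et al.\ \cite{Chewi} exhibited Gaussian data whose only jointly Gaussian optimal spline is not deterministic.

Regular transport maps have mostly been studied for two marginals. Brenier and Gangbo \cite{BG} approximate measure preserving maps by diffeomorphisms. De Pascale, Louet and Santambrogio \cite[Theorem 1.1]{DLS} prove that Lipschitz transport maps are dense when the densities are positive and H\"older on suitable star-shaped domains. These results give no rate. Rates for penalized problems are known in particular examples: a planar one with the distance cost and a Dirichlet penalty in \cite{DLS}, and one with mass splitting and a nonlocal penalty in \cite{CDIS}.

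Section \ref{SecModels} introduces the problems and states the two estimates, Theorems \ref{ThmRate} and \ref{ThmSharp}. The lower bound is proved in Section \ref{SecCounter}. Section \ref{SecExist} gives a sufficient condition for the existence of a Monge minimizer, a question raised in \cite{BGV}, and applies it to Gaussian data. The upper bound is proved for general costs in Appendix \ref{AppRate}, using a construction of measure preserving maps carried out in Appendix \ref{AppMaps}.

The works closest to this one are \cite{DLS,CDIS,GKR}. We know of no earlier rate, valid for general regular data, for Lipschitz or Sobolev maps with exact marginals in a multimarginal problem. The main new tool is a rounding procedure, based on the parity of lattice points, which turns a continuous approximation of a permutation of cubes into a measure preserving map without changing the order of its Lipschitz constant. Borrowed ingredients are credited where they are used.

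\section{A hierarchy of Monge problems}\label{SecModels}

\subsection{Context}

Fix $n\ge3$, times $0=t_1<\dots<t_n=1$ and probability measures $\rho_1,\dots,\rho_n$ on $\R^d$ with finite second moments. Among the paths of $H^2([0,1],\R^d)$ passing through $x_i$ at time $t_i$, the integral of the squared acceleration is minimized by the natural cubic spline $\sum_ib_i(t)x_i$, where the scalar functions $b_i$ depend only on the times. The minimal value $c(x_1,\dots,x_n)$ is a nonnegative quadratic form. As shown in \cite{BGV,CCG}, the problem on the path space reduces to
\begin{equation}\label{EqK}
(K)=\min\Big\{\int c\ud\pi\ :\ (p_i)_*\pi=\rho_i,\ i=1,\dots,n\Big\},
\end{equation}
where $p_i:(\R^d)^n\to\R^d$ is the $i$-th projection.

\begin{definition}[Monge formulation]
An \emph{admissible flow} is a Borel map $\varphi(t,x)$, of class $H^2$ in $t$ for $\rho_1$-almost every $x$, such that $\varphi(0)=\Id$ and $\varphi(t_i)_*\rho_1=\rho_i$ for all $i$. Its energy is
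\[
\E(\varphi)=\int_0^1\!\!\int|\ddot\varphi(t,x)|^2\ud\rho_1(x)\ud t,
\]
and $(MS)$ is the infimum of $\E$ over admissible flows.
\end{definition}

Every admissible flow satisfies $\E(\varphi)\ge\int c(\varphi(t_1),\dots,\varphi(t_n))\ud\rho_1\ge(K)$. By \cite[Theorem 1]{BGV}, $(MS)=(K)$ if the supports are compact and $\rho_1$ has no atom.

\subsection{The Monge formulation with a gradient bound}

Let $Q=[0,1]^d$ and let $\lambda$ be the Lebesgue measure on $Q$.

\begin{definition}[Lipschitz data]
The data are \emph{Lipschitz} if $\rho_i=(F_i)_*\lambda$ for Lipschitz maps $F_i:Q\to\R^d$, with $F_1$ bi-Lipschitz onto its image.
\end{definition}

\begin{remark}\label{RemData}
The condition holds if each $\rho_i$ has a positive Lipschitz density on a closed box, since the Knothe--Rosenblatt map is then bi-Lipschitz. By \cite{DM,GHKR}, it also holds for positive H\"older densities on smooth compact domains diffeomorphic to a ball. Once $F_1$ is given, the existence of $F_2,\dots,F_n$ is equivalent to the existence of one Lipschitz admissible flow. The hypotheses of \cite[Theorem 1]{BGV} do not provide such a flow: the support of $\rho_1$ could be connected and that of $\rho_2$ disconnected.
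\end{remark}

\begin{definition}[Constrained Monge formulation]
For Lipschitz data, let $\Omega$ be the open set $F_1((0,1)^d)$. For $1\le p\le\infty$ set
\[
N_p(\varphi)=\sup_{0\le t\le1}\|\nabla\varphi(t)\|_{L^p(\rho_1)}
\]
if $\varphi(t)\in W^{1,1}_{\rm loc}(\Omega)$ for all $t$, and $N_p(\varphi)=+\infty$ otherwise. We denote by $(MS)_{p,L}$ the infimum of $\E$ over admissible flows with $N_p(\varphi)\le L$.
\end{definition}

\subsection{The quantitative relaxation}

Put
\[
\alpha_p=\Big(\frac32-\frac1p\Big)^{-1}=\frac{2p}{3p-2},\qquad\text{so that}\qquad\alpha_1=2,\quad\alpha_2=1,\quad\alpha_\infty=\frac23 .
\]

\begin{theorem}\label{ThmRate}
Let the data be Lipschitz and have bounded densities. There is a constant $C$ such that, for every $\delta\in(0,1]$, some Lipschitz admissible flow $\varphi$ satisfies
\[
\E(\varphi)\le(K)+C\delta\qquad\text{and}\qquad N_p(\varphi)\le C\delta^{\frac1p-\frac32}\quad\text{for all }p\in[1,\infty].
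\]
Consequently, for a constant $C'$, all $p\in[1,\infty]$ and all $L\ge C'$,
\begin{equation}\label{EqRate}
0\le(MS)_{p,L}-(K)\le C'L^{-\alpha_p}.
\end{equation}
For Lipschitz data without bounded densities, the same holds with $C\sqrt\delta$ in the energy bound and $L^{-\alpha_p/2}$ in \eqref{EqRate}.
\end{theorem}

\begin{proof}
This follows from Theorem \ref{ThmGeneral}, which treats all $C^2$ costs; see Appendix \ref{AppRate}.
\end{proof}

No smoothness assumption on the densities can improve \eqref{EqRate}.

\begin{theorem}[Counterexample]\label{ThmSharp}
For every $d\ge1$, $n\ge3$ and every choice of times, there are data with positive $C^\infty$ densities on closed cubes and a constant $C$ with the following property. Every admissible flow satisfies $\E(\varphi)>(K)$ and
\[
\E(\varphi)-(K)\ge C^{-1}\big(1+N_p(\varphi)\big)^{-\alpha_p}\qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

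By Remark \ref{RemData}, Theorem \ref{ThmRate} applies to these data, so $(MS)_{p,L}-(K)$ is exactly of order $L^{-\alpha_p}$ for them. The same estimates give the bias of a gradient penalty.

\begin{corollary}
Let $1\le p<\infty$ and $0<\nu\le1$. For Lipschitz data with bounded densities,
\[
\inf_\varphi\big\{\E(\varphi)+\nu N_p(\varphi)^p\big\}-(K)\le C_p\,\nu^{2/(3p)},
\]
and the reverse inequality holds, with another constant, for the data of Theorem \ref{ThmSharp}.
\end{corollary}

\begin{proof}
For the upper bound take $\delta=\nu^{2/(3p)}$ in Theorem \ref{ThmRate}. For the lower bound we may assume that $\delta=\E(\varphi)-(K)$ is small. Theorem \ref{ThmSharp} then gives $N_p(\varphi)^p\ge C_p^{-1}\delta^{1-3p/2}$, and $\delta+\nu\delta^{1-3p/2}\ge\nu^{2/(3p)}$.
\end{proof}

\begin{remark}
The exponent has a simple interpretation. A map imitates a plan that splits mass by switching between its branches at a scale $\eps$, which costs $\eps^2$. Transition layers of relative width $\eta$ cost $\eta$ and force a gradient $1/(\eps\eta)$. The choice $\eta=\eps^2$ gives $L=\eps^{-3}$. Similar balances are classical in models of microstructure \cite{Muller}. The difficulty here is that the layers send mass to the wrong places, while the marginals have to be exact.
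\end{remark}

\section{A counterexample with smooth densities}\label{SecCounter}

We prove Theorem \ref{ThmSharp}. As in \cite{GKR}, the mass of the first marginal is forced to split by a monotone coupling of two other marginals. We need in addition connected supports, smooth densities, an arbitrary number of times and a duality gap with quadratic growth. Constants $C$ depend only on the data.

\subsection{The duality gap in dimension one}

Let $d=1$. Put $\theta=t_2/(1-t_2)$ and $\ell(y,z)=(1+\theta)y-\theta z$. This is the value at time $0$ of the affine path equal to $y$ at time $t_2$ and to $z$ at time $1$. Let $b$ be the natural cubic spline with the three knots $0,t_2,1$ and the values $1,0,0$, and let $\kappa=\int_0^1\ddot b^2\ud t>0$. Keeping only these three constraints gives
\begin{equation}\label{EqThree}
c(x)\ge\kappa\,\big(x_1-\ell(x_2,x_n)\big)^2 .
\end{equation}

Fix $h\in C^\infty(\R)$ with $h=0$ on $(-\infty,\frac12]$ and $0<h''\le\frac12$ on $(\frac12,\infty)$. Then $P=\Id-h'$ is a diffeomorphism of $\R$ with $\frac12\le P'\le1$. Let $A=(2+\|b\|_\infty)/t_2$ and consider the paths
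\[
x^s(t)=|s|+Ast-h'(|s|)\,b(t),\qquad Y_i(s)=x^s(t_i),\qquad s\in\R .
\]
We have $Y_1(s)=P(|s|)$ and $\ell(Y_2(s),Y_n(s))=|s|$. For $i\ge2$ and $s\neq0$ we have $Y_i'(s)\ge1$. The path $x^s$ has energy $\kappa h'(|s|)^2$, so \eqref{EqThree} is an equality at $Y(s)=(Y_1(s),\dots,Y_n(s))$.

Define the convex function $\Phi$ by $\Phi(0)=0$ and $\Phi'=2h'\circ P^{-1}$. For $l\in\R$, the function $x_1\mapsto(x_1-l)^2+\Phi(x_1)$ has second derivative at least $2$ and is minimal at $P(l)$. Its minimal value vanishes at $l=0$ and has derivative $2(l-P(l))=2h'(l)$. Hence
\begin{equation}\label{EqProx}
(x_1-l)^2+\Phi(x_1)-2h(l)\ge(x_1-P(l))^2,\quad\text{with equality if }x_1=P(l).
\end{equation}

Next let $m=Y_n\circ Y_2^{-1}$, an increasing piecewise linear bijection with $m(0)=0$, and set
\[
D(y,z)=\theta(1+\theta)\int_{m^{-1}(z)}^y\int_z^{m(y')}h''(\ell(y',z'))\ud z'\ud y' .
\]
The two integrals have the same orientation, so $D\ge0$. Integrating first in $z'$ gives
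\[
D(y,z)=(1+\theta)\int_{m^{-1}(z)}^y\big[h'(\ell(y',z))-h'(\ell(y',m(y')))\big]\ud y'=h(\ell(y,z))-u(y)-v(z)
\]
for two continuous functions $u,v$. Writing $\ell=\ell(x_2,x_n)$, we define
\begin{align*}
E(x)&=\kappa^{-1}c(x)+\Phi(x_1)-2u(x_2)-2v(x_n)\\
&=\big[\kappa^{-1}c(x)-(x_1-\ell)^2\big]+\big[(x_1-\ell)^2+\Phi(x_1)-2h(\ell)\big]+2D(x_2,x_n).
\end{align*}
The three terms of the second line are nonnegative. They all vanish at $Y(s)$. They also vanish at the values $(x(t_i))_i$ of any affine path close enough to the zero path, because then $c=0$, $x_1=\ell=P(\ell)$, and the integrand of $D$ is zero.

Let $J=Y_2([\frac23,\frac56])$ and $I=P([\frac23,\frac56])$, and let $X=P\circ Y_2^{-1}:J\to I$, a smooth diffeomorphism. We claim that, for $x_n$ in a given bounded set,
\begin{equation}\label{EqGrowth}
|x_1-X(x_2)|^2\le C\,E(x)\qquad\text{whenever }x_2\in J .
\end{equation}
Let $y\in J$. If $|z-m(y)|$ is small, the integrand of $D(y,z)$ is bounded below by a positive constant, on a triangle of area comparable to $|z-m(y)|^2$. Moreover $D(y,z)$ does not decrease when $z$ moves away from $m(y)$. Thus $|z-m(y)|^2\le CD(y,z)$ for bounded $z$. Since $X(y)=P(\ell(y,m(y)))$ and $P$ is $1$-Lipschitz,
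\[
|x_1-X(x_2)|\le|x_1-P(\ell)|+\theta|x_n-m(x_2)|,
\]
and \eqref{EqGrowth} follows from \eqref{EqProx}.

\subsection{The data}

Let $\pi_1$ be the image by $Y$ of the Lebesgue measure on $[-1,1]$. Its first marginal has a smooth positive density on $[0,P(1)]$. For $i\ge2$, its $i$-th marginal has a positive density on $[Y_i(-1),Y_i(1)]$, which is smooth except at the interior point $0$. Near $0$ this density equals $(At_i-1)^{-1}$ on the left and $(At_i+1)^{-1}$ on the right.

We remove these jumps by adding affine paths. Let $\tau>0$ be small and let $\beta_1$ be a smooth probability density supported in $(0,\tau)$. For $i\ge2$, let $\beta_i\ge0$ vanish outside $(0,\tau)$, be smooth on $(0,\infty)$, and equal $(At_i-1)^{-1}-(At_i+1)^{-1}$ on $(0,\tau/2)$. Consider the measure on affine paths for which $(x(0),x(t_i))$ has density $\beta_1\otimes\beta_i$, and let $\pi_i$ be its image by evaluation at $t_1,\dots,t_n$. The $i$-th marginal of $\pi_i$ is $\beta_i$. For $j\ne i$ we have
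\[
x(t_j)=(1-t_j/t_i)\,x(0)+(t_j/t_i)\,x(t_i),
\]
so the $j$-th marginal is a convolution with a nondegenerate dilate of $\beta_1$, and is smooth. All these marginals are supported within $O(\tau)$ of $0$, and the first one is a multiple of $\beta_1$.

Let $\pi$ be $\pi_1+\dots+\pi_n$ normalized to mass one, and let $\rho_i$ be its marginals. For $\tau$ small, each $\rho_i$ has a smooth positive density on a compact interval and $E=0$ on $\Supp\pi$. Moreover only $\pi_1$ contributes to $\rho_1|_I$ and $\rho_2|_J$. Since $Y_1$ is even and $Y_2$ is injective, $X_*(\rho_2|_J)=\frac12\rho_1|_I$.

In dimension $d$ we take the $d$-fold products of $\pi$, $\rho_i$, $I$, $J$ and $X$, and we keep the same names. The cost is the sum of the costs of the $d$ coordinates, and we sum $E$ in the same way. Then \eqref{EqGrowth} still holds, and
\begin{equation}\label{EqHalf}
X_*(\rho_2|_J)=q\,\rho_1|_I,\qquad q=2^{-d}.
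\end{equation}
The function $c-\kappa E$ is a sum of functions of one variable $x_i$, and $E\ge0$ vanishes on $\Supp\pi$. Therefore $\pi$ is optimal, and $\int c\ud\pi'-(K)=\kappa\int E\ud\pi'$ for every plan $\pi'$ with the same marginals.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
Let $\varphi$ be admissible with finite energy. Put $\delta=\E(\varphi)-(K)$ and $T=\varphi(t_2)$. By \eqref{EqGrowth},
\begin{equation}\label{EqClose}
\int_{\{T\in J\}}|x-X(T(x))|^2\ud\rho_1(x)\le C\delta .
\end{equation}
Fix an open cube $U$ with closure in the interior of $I$, and $r_0>0$ such that the ball $B(X^{-1}(x),2r_0)$ lies in $J$ for all $x\in U$. Take a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,r_0^2]$ and to $0$ on $[4r_0^2,\infty)$. Define
\[
\chi=\zeta\big(|T-X^{-1}|^2\big)\ \text{ on }U,\qquad
\mathcal B=\{x\in U: T(x)\in J,\ |T(x)-X^{-1}(x)|>r_0\}.
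\]
Since $X^{-1}$ is Lipschitz, \eqref{EqClose} gives $\rho_1(\mathcal B)\le C\delta$. On $U\setminus\mathcal B$ we have $\chi=\mathbf 1_{\{T\in J\}}$.

Let $\psi$ be a Lipschitz function on $\R^d$ supported in $U$, with $|\psi|\le1$. From \eqref{EqHalf} and $T_*\rho_1=\rho_2$ we get $\int_{\{T\in J\}}\psi(X(T))\ud\rho_1=q\int\psi\ud\rho_1$. With \eqref{EqClose}, this yields
\begin{equation}\label{EqWeak}
\Big|\int\psi\,(\chi-q)\ud\rho_1\Big|\le C\delta+C\Lip(\psi)\sqrt\delta .
\end{equation}
If $\delta=0$, then almost everywhere on $U$ we have both $\chi=q$ and $\chi\in\{0,1\}$, which is absurd. So $\delta>0$.

Suppose now that $L=N_p(\varphi)$ is finite. By the chain rule, $\nabla\chi$ vanishes almost everywhere outside $\mathcal B$ and $|\nabla\chi|\le C(1+|\nabla T|)$. H\"older's inequality gives
\[
\int_U|\nabla\chi|\ud x\le C(1+L)\,\delta^{1-1/p}.
\]
Fix a nonzero $\xi\in C_c^\infty(U)$ with $0\le\xi\le1$. For $0<r<\min(1,\dist(\Supp\xi,\partial U))$, let $\chi_r$ be the mollification of $\chi$ at scale $r$. The function $\psi=\xi(\chi_r-q)$ has Lipschitz constant at most $C/r$, and $\int\xi|\chi-\chi_r|\ud x\le r\int_U|\nabla\chi|\ud x$. Since $|\chi-q|\ge q$ on $U\setminus\mathcal B$, \eqref{EqWeak} implies
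\[
q^2\!\int\xi\ud\rho_1-C\delta\le\int\xi(\chi-q)^2\ud\rho_1\le C\delta+C\frac{\sqrt\delta}{r}+Cr(1+L)\,\delta^{1-1/p}.
\]
Take $r=M\sqrt\delta$ with $M$ a large constant. If $\delta$ is below a threshold depending only on the data, this value of $r$ is allowed and we obtain $1\le C(1+L)\delta^{3/2-1/p}$. Above the threshold this inequality is trivial. As $\alpha_p\le2$, the theorem follows with a constant independent of $p$.
\end{proof}

\section{Existence of Monge minimizers}\label{SecExist}

In the example above, the mass at a point of $I$ splits into finitely many parts. The situation is different when an optimal plan is spread over an affine subspace. In this section the supports need not be compact.

\begin{theorem}\label{ThmExist}
Let $\rho_1,\dots,\rho_n$ be absolutely continuous, with finite second moments. Suppose that an optimal plan $\pi$ of \eqref{EqK} has a continuous density with respect to the Lebesgue measure of some affine subspace $\mathsf A$ of $(\R^d)^n$. Then $\pi$ is a weak limit of optimal plans of the form $(\Id,T_2,\dots,T_n)_*\rho_1$. In particular some admissible flow has energy $(K)$.
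\end{theorem}

\begin{proof}
We use the Baire category form of convex integration, with localized plane waves as in \cite{DS}.

Each $p_i$ maps $\mathsf A$ onto $\R^d$, because $\rho_i$ is absolutely continuous. Choose affine coordinates $(x,v)\in\R^d\times\R^m$ on $\mathsf A$ with $p_1=x$. We may assume $m\ge1$. Let $\mathcal I$ be the set of indices $i$ for which $p_i$ is not a function of $x$ alone. For $i\in\mathcal I$, the kernel of the linear part of $p_i$ has dimension $m$ and differs from $\{0\}\times\R^m$. It thus contains a vector $a_i=(a_i',a_i'')$ with $a_i'\neq0$. Fix $k\in\R^d\setminus\{0\}$ with $k\cdot a_i'\ne0$ for all $i\in\mathcal I$.

Let $\mathcal X_0$ be the set of optimal plans with a continuous density on $\mathsf A$, and let $\mathcal X$ be its weak closure. The space $\mathcal X$ is compact and metrizable. It consists of optimal plans, by lower semicontinuity of the cost. Fix $j\le m$, write $w=\tanh v_j$, and for a finite measure $\mu\geq0$ on $\mathsf A$ let
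\[
V(\mu)=\inf_{a\in C_b(\R^d)}\int(w-a(x))^2\ud\mu .
\]
This is the integral of the conditional variance of $w$ given $x$. It is weakly upper semicontinuous and homogeneous of degree one. It is also continuous in total variation, since one may restrict to $|a|\le1$.

We claim that each $f\in\mathcal X_0$ is a weak limit of elements $f_R\in\mathcal X_0$ with
\begin{equation}\label{EqGain}
\limsup_{R\to\infty}V(f_R)\le V(f)-V(f)^2/50 .
\end{equation}
We may assume $V(f)>0$. Take $g\in C_c^\infty(\{f>0\})$ with $0\le g\le f/2$, take $\tau>0$, and set
\[
H=g\,\frac{w\int g\ud v-\int wg\ud v}{2(\tau+\int g\ud v)} .
\]
Then $H$ is smooth, $|H|\le g$ and $\int H\ud v=0$. As $\tau\to0$, the number $s=\iint wH\ud v\ud x$ tends to $V(g)/2$. Choosing $g$ close to $f/2$ in $L^1$ and then $\tau$ small, we get $s\ge V(f)/5$. Let
\[
H_R=\operatorname{Re}\Big[\prod_{i\in\mathcal I}\frac{\partial_{a_i}}{\sqrt{-1}\,R\,k\cdot a_i'}\Big(He^{\sqrt{-1}\,R\,k\cdot x}\Big)\Big]=H\cos(Rk\cdot x)+O(1/R).
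\]
The error is uniform and supported in $\Supp g$, so $f\pm H_R\ge0$ for $R$ large. For $i\in\mathcal I$, the function $H_R$ is the derivative along $a_i$ of a compactly supported function, so its $i$-th marginal vanishes. We also have $\int H_R\ud v=0$, because differential operators with constant coefficients preserve this property. So the other marginals vanish too. Both plans $f\pm H_R$ are therefore admissible. Their average is optimal, hence both are optimal.

Put $f_R=f+H_R$. By the Riemann--Lebesgue lemma, $f_R\to f$ weakly, and for every $a\in C_b(\R^d)$,
\[
\int\big(w-a-s\cos(Rk\cdot x)\big)^2f_R\ \longrightarrow\ \int(w-a)^2f+\frac{s^2}2-s\int(w-a)H=\int(w-a)^2f-\frac{s^2}2 .
\]
This proves \eqref{EqGain}.

Let $\mu$ be a point of continuity of $V$ on $\mathcal X$. Applying \eqref{EqGain} along a sequence of $\mathcal X_0$ converging to $\mu$ gives $V(\mu)\le V(\mu)-V(\mu)^2/50$, that is $V(\mu)=0$. The points of continuity of a semicontinuous function on $\mathcal X$ form a residual set. Intersecting over $j$, we find a dense set of $\mu\in\mathcal X$ under which $v$ is almost surely a Borel function of $x$. Such a plan has the form $(T_1,\dots,T_n)_*\rho_1$ with $T_1=\Id$, and the flow $\sum_ib_i(t)T_i(x)$ has energy $(K)$.
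\end{proof}

\begin{corollary}
If $\rho_1,\dots,\rho_n$ are nondegenerate Gaussian measures, then $(MS)=(K)$ and the Monge infimum is attained.
\end{corollary}

\begin{proof}
Replace an optimal plan by the Gaussian measure with the same mean and covariance. The marginals do not change, and neither does the cost, which is quadratic. A Gaussian measure has a continuous density on its support, which is an affine subspace.
\end{proof}

In particular, the data of \cite[Proposition 1]{Chewi} have deterministic optimal splines, although none of them is jointly Gaussian.

\section{Perspectives}

We have found the worst-case price of regularity in the Monge formulation, over the whole scale from $W^{1,1}$ to Lipschitz flows. Our maps fold the space, and their trajectories may cross. The lower bound applies in particular to flows of homeomorphisms, but we do not know the sharp rate in that class. We also do not know whether the exponent $\alpha_p/2$ obtained without bounded densities is sharp, nor how regular the minimizers of Theorem \ref{ThmExist} can be.

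\appendix
\section{Proof of Theorem \ref{ThmRate}}\label{AppRate}

The proof uses only the smoothness of the cost, so we state the result in that generality.

\begin{theorem}\label{ThmGeneral}
Let $n\ge2$, let $c\in C^2((\R^d)^n)$, and let $(K_c)$ be the minimum \eqref{EqK} for this cost. Suppose that the data are Lipschitz and have bounded densities. There is a constant $C$ such that, for every $\eps\in\{1,\frac12,\frac14,\dots\}$, there are Lipschitz maps $T_1=\Id,T_2,\dots,T_n$ on $\Supp\rho_1$ with $(T_i)_*\rho_1=\rho_i$ and
\[
\int c(T_1,\dots,T_n)\ud\rho_1\le(K_c)+C\eps^2,\qquad\|\nabla T_i\|_{L^p(\rho_1)}\le C\eps^{\frac2p-3}\quad(1\le p\le\infty).
\]
Without bounded densities, the same holds with $C\eps$ in place of $C\eps^2$.
\end{theorem}

It rests on the following quantitative substitute for the density of maps among plans, which is proved in Appendix \ref{AppMaps}. Piecewise affine maps are always continuous, with finitely many pieces.

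\begin{theorem}\label{ThmMaps}
Let $\gamma$ be a probability measure on $Q^n$ whose $n$ marginals equal $\lambda$, and let $\eps\in\{1,\frac12,\frac14,\dots\}$. There are piecewise affine maps $S_1=\Id,S_2,\dots,S_n:Q\to Q$ with $(S_i)_*\lambda=\lambda$, and a finite union of boxes $\W\subset Q$, such that
\begin{enumerate}
\item $\lambda(\W)\le C\eps^2$;
\item $|\nabla S_i|\le C\eps^{-1}$ a.e.\ outside $\W$, and $|\nabla S_i|\le C\eps^{-3}$ a.e.\ in $\W$;
\item $\dist\big((S_1(u),\dots,S_n(u)),\Supp\gamma\big)\le C\eps$ for $u\notin\W$.
\end{enumerate}
The constant $C$ depends only on $n$ and $d$.
\end{theorem}

We also need to know that moving a distance $r$ away from an optimal plan costs only $r^2$ on average. The next lemma is a variant of the integrated Alexandrov estimate of Carlier, Pegon and Tamanini \cite[Lemma 3.6]{CPT}.

\begin{lemma}\label{LemConvex}
Let $w:\R^d\to\R$ be convex and $r>0$. Denote by $M_rw(y)\geq0$ the mean of $w$ on $B(y,4r)$ minus $w(y)$. If $|x-y|\le r$ and $q\in\partial w(x)$, then
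\[
w(y)-w(x)-q\cdot(y-x)\le2^dM_rw(y).
\]
If $\rho$ is a compactly supported probability measure and $r$ stays bounded, then $\int M_rw\ud\rho=O(r)$. If moreover $\rho$ has a bounded density, then $\int M_rw\ud\rho=O(r^2)$.
\end{lemma}

\begin{proof}
Adding an affine function to $w$ changes neither side of the inequality, so we may assume $w\ge0$ and $w(y)=0$. Since $w(2x-y)\ge w(x)-q\cdot(y-x)$, the left-hand side is at most $w(2x-y)$. By convexity this is at most the mean of $w$ on $B(2x-y,2r)\subset B(y,4r)$, hence at most $2^dM_rw(y)$.

The bound $O(r)$ holds because $w$ is locally Lipschitz. If the density of $\rho$ is bounded, it is dominated by some $\zeta\in C_c^\infty(\R^d)$, and $\int M_rw\ud\rho\le\int\zeta\,M_rw\ud y=\int w\,M_r\zeta\ud y=O(r^2)$ by Taylor's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGeneral}]
Let $\pi$ be an optimal plan. Disintegrate $\lambda=\int\lambda_{i,x}\ud\rho_i(x)$ along $F_i$, and put $\gamma=\int\bigotimes_i\lambda_{i,x_i}\ud\pi(x)$. The marginals of $\gamma$ equal $\lambda$. The continuous map $F_1\times\dots\times F_n$ sends $\gamma$ to $\pi$, hence $\Supp\gamma$ into $\Supp\pi$. Apply Theorem \ref{ThmMaps} and set
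\[
T_i=F_i\circ S_i\circ F_1^{-1}.
\]
Then $(T_i)_*\rho_1=\rho_i$ and $\|\nabla T_i\|_{L^p(\rho_1)}\le C\eps^{-1}+C\eps^{2/p-3}\le C\eps^{2/p-3}$. Outside $F_1(\W)$, a set of $\rho_1$-measure at most $C\eps^2$, the point $(T_1,\dots,T_n)$ is within $r=C\eps$ of $\Supp\pi$.

It remains to estimate the cost. After modifying $c$ far from the supports, we may assume $\|D^2c\|\le\Lambda$ everywhere. We use Kantorovich duality for a continuous cost on compact spaces \cite{Kellerer,Pass}: there are continuous functions $u_i$ on $\Supp\rho_i$ such that $E(x)=c(x)-\sum_iu_i(x_i)$ is nonnegative on $\prod_i\Supp\rho_i$ and vanishes on $\Supp\pi$. Since $\Supp\pi$ projects onto $\Supp\rho_i$, the formula
\[
u_i(z)=\min\Big\{c(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_n)-\sum_{j\ne i}u_j(x_j)\ :\ x_j\in\Supp\rho_j\Big\}
\]
holds on $\Supp\rho_i$, and we use it to extend $u_i$ to $\R^d$. The function $w_i(z)=\frac\Lambda2|z|^2-u_i(z)$ is a maximum of convex functions. If $x\in\Supp\pi$, the minimum defining $u_i(x_i)$ is attained at $(x_j)_{j\ne i}$, so $q_i=\Lambda x_i-\nabla_ic(x)$ belongs to $\partial w_i(x_i)$.

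Let $y\in\prod_i\Supp\rho_i$ be within $r$ of a point $x\in\Supp\pi$. By Taylor's formula and Lemma \ref{LemConvex},
\begin{align*}
E(y)=E(y)-E(x)&\le\sum_i\Big[\nabla_ic(x)\cdot(y_i-x_i)+\frac\Lambda2|y_i-x_i|^2-u_i(y_i)+u_i(x_i)\Big]\\
&=\sum_i\big[w_i(y_i)-w_i(x_i)-q_i\cdot(y_i-x_i)\big]\le2^d\sum_iM_rw_i(y_i).
\end{align*}
Since $E$ is bounded, $M_rw_i\ge0$ and $(T_i)_*\rho_1=\rho_i$, we obtain
\[
\int c(T_1,\dots,T_n)\ud\rho_1-(K_c)=\int E(T_1,\dots,T_n)\ud\rho_1\le C\eps^2+2^d\sum_i\int M_rw_i\ud\rho_i .
\]
Lemma \ref{LemConvex} concludes the proof in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRate}]
Apply Theorem \ref{ThmGeneral} to the spline cost, with $\eps^2\le\delta<4\eps^2$, and set $\varphi(t,x)=\sum_ib_i(t)T_i(x)$. This flow is admissible and Lipschitz. Its energy is $\int c(T_1,\dots,T_n)\ud\rho_1$, and $N_p(\varphi)\le C\max_i\|\nabla T_i\|_{L^p(\rho_1)}$. To obtain \eqref{EqRate}, take $\delta=(C/L)^{\alpha_p}$.
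\end{proof}

\section{Construction of the measure preserving maps}\label{AppMaps}

We prove Theorem \ref{ThmMaps}. Put $N=1/\eps$, and call \emph{cells} the $N^d$ cubes of side $\eps$ that tile $Q$. Constants $C$ depend only on $n$ and $d$. When masses or points are counted, cubes are taken half-open so that they partition $Q$.

In each product of $n$ cells with positive $\gamma$-measure, choose a point $a\in\Supp\gamma$, and let $m_a$ be the measure of that product. We get a finite weighted set $\mathcal A\subset\Supp\gamma$ such that
\begin{equation}\label{EqCells}
\sum_{a\in\mathcal A:\ a_i\in R}m_a=\eps^d\qquad\text{for every $i$ and every cell }R.
\end{equation}

\subsection{Dimension one}

\begin{proof}[Proof of Theorem \ref{ThmMaps} for $d=1$]
The system \eqref{EqCells} has $nN$ equations. By Carath\'eodory's theorem for cones, it has a nonnegative solution with $M\le nN$ nonzero weights, and we keep only these. For each $i$, cut $[0,1]$ into intervals $I_{i,a}$ of length $m_a$, with $I_{i,a}$ inside the cell containing $a_i$.

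Now cut $[0,1]$ into intervals $I'_a$ of length $(1-\eta)m_a$, where $\eta=\eps^2/2$, each followed by a gap of length $\eta/M$. Place them in the same order as the $I_{1,a}$, so that each point of $I'_a$ is within $\eta$ of $I_{1,a}$. Let $\W$ be the union of the gaps. For $i\ge2$, let $S_i$ map $I'_a$ affinely onto $I_{i,a}$. These pieces contribute $(1-\eta)\lambda$ to the image measure.

On a gap, $S_i$ has to go from a value $y_0$ to a value $y_1$, where $y_1$ is arbitrary for the last gap. We let it follow the route $y_0\to0\to1\to y_1$. This route passes $k(y)\in\{1,2,3\}$ times through almost every $y$, and we run through $y$ at speed $k(y)M/\eta\le6n\eps^{-3}$. The route then takes time exactly $\eta/M$ and contributes $(\eta/M)\lambda$. Thus $(S_i)_*\lambda=\lambda$, and (1)--(3) hold.
\end{proof}

From now on $d\ge2$.

\subsection{From plans to permutations}

The first step combines the rounding method of Beck and Fiala \cite{BF} with the dyadic matching argument of \cite{AKT,GS}.

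\begin{lemma}\label{LemPerm}
There are permutations $\sigma_2,\dots,\sigma_n$ of the cells such that, for every cell $R$, each point of $R\times\sigma_2(R)\times\dots\times\sigma_n(R)$ is within $C\eps$ of $\Supp\gamma$.
\end{lemma}

\begin{proof}
Give to $a\in\mathcal A$ the weight $N^dm_a$. If $R$ is a dyadic cube of side $2^k\eps$, the set $\mathcal A_{i,R}=\{a:a_i\in R\}$ has weight $2^{kd}$. Let $D_k=4n(k+1)^2$. Call a point \emph{free} if its current weight is not an integer. Call $\mathcal A_{i,R}$ \emph{active} if it contains more than $D_k$ free points.

Suppose that there are $m\ge1$ free points. Then $m\ge2$, since the total weight is an integer. For fixed $i$ and $k$ the sets $\mathcal A_{i,R}$ are disjoint, so the number of active sets is at most $\sum_knm/D_k<m/2$. Preserving their weights and the total weight thus imposes fewer than $m$ linear equations on the free weights. We move the free weights along a nonzero solution until one of them first becomes an integer, and we repeat.

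In the end all weights are nonnegative integers. The weight of $\mathcal A_{i,R}$ is unchanged while this set is active, and changes by at most $D_k$ afterwards. We have obtained points $a^1,\dots,a^{N^d}\in\Supp\gamma$, counted with multiplicity. For each $i$, the measure $\mu=N^{-d}\sum_l\delta_{a^l_i}$ satisfies
\[
\Big|\frac{\mu(R)}{\lambda(R)}-1\Big|\le\theta_k:=2^{-kd}D_k\qquad\text{for all dyadic cubes $R$ of side }2^k\eps .
\]

Let $\mu^k$ be obtained by averaging $\mu$ on these cubes. Write $W_\infty$ for the least maximal displacement of a coupling. Clearly $W_\infty(\mu,\mu^0)\le\sqrt d\,\eps$. We claim that $W_\infty(\mu^k,\mu^{k+1})\le C2^k\eps\,\theta_k$, and we check this in each cube of side $2^{k+1}\eps$. If $\theta_k\ge\frac12$, any coupling inside the cube works. Otherwise rescale the cube to $Q$. Under the normalized measure $\mu^k$, the law of each coordinate given the previous ones is uniform on both halves of $[0,1]$, with masses within $\theta_k/2$ of $\frac12$. The Knothe--Rosenblatt map to the uniform measure therefore moves each coordinate by at most $\theta_k/2$, which proves the claim. Since $d\ge2$,
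\[
W_\infty(\mu,\lambda)\le C\eps\Big(1+\sum_{k\ge0}2^{-k(d-1)}D_k\Big)\le C\eps .
\]

A coupling realizing this bound defines a doubly stochastic matrix between the indices $l$ and the cells. By Birkhoff's theorem, there is a bijection $l\mapsto R_i^l$ with $\dist(a_i^l,R^l_i)\le C\eps$. We set $\sigma_i(R_1^l)=R_i^l$.
\end{proof}

\subsection{From permutations to continuous maps}

Consider the hyperplanes spanned by the facets of the nondegenerate simplices with vertices in $\Z^d$ and diameter at most $4\sqrt d$. They have finitely many directions, all rational. So they form a locally finite $\Z^d$-periodic arrangement, which contains the hyperplanes $\{x_j=l\}$, $l\in\Z$. Let $\T$ be the barycentric subdivision of the polytopes cut out by this arrangement. It is a periodic triangulation of $\R^d$ that depends only on $d$. Each unit lattice cube, and each of the above simplices, is a union of simplices of $\T$.

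\begin{lemma}\label{LemParity}
There is a finite union of boxes $\W$, with $\lambda(\W)\le C\eps^2$, with the following property. For every permutation $\sigma$ of the cells, there is a piecewise affine map $G:Q\to Q$ such that
\begin{enumerate}
\item[(a)] $G(R\setminus\W)\subset\sigma(R)$ for every closed cell $R$;
\item[(b)] $|\nabla G|\le C\eps^{-1}$ a.e.\ outside $\W$, and $|\nabla G|\le C\eps^{-3}$ a.e.\ in $\W$;
\item[(c)] $G_*\lambda$ has a density $f$ which is constant on each simplex of $\eps\T$, and $|f-1|\le\eps/8$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\eta_0\eps^2$, where $\eta_0\in(0,\frac14]$ will depend only on $d$.

\emph{Step 1: a continuous model.} Let $Z(u)=(\dist(u_j/\eps,2\Z))_{j\le d}$. This map is continuous and sends each cell onto $Q$ by a similarity. For $\xi\in Q$, put
\[
\omega(\xi)=\big(1-\dist(\xi,\partial Q)/\eta\big)_+=\max_j\big(1-\min(\xi_j,1-\xi_j)/\eta\big)_+ .
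\]
Let $\W=\{\omega\circ Z>0\}$, so that $\lambda(\W)\le2d\eta$, and call $R\setminus\W$ the \emph{core} of the cell $R$. Denoting by $y_R$ the center of $\sigma(R)$, we define
\[
g(u)=(1-\omega(\xi))\,y_R+\omega(\xi)\,\xi,\qquad u\in R,\quad\xi=Z(u).
\]
The map $g:Q\to Q$ is continuous, since $g=Z$ on the boundaries of the cells. It equals $y_R$ on the core of $R$.

\emph{Step 2: rounding by parity.} Divide each of the intervals $[0,\eta]$, $[\eta,1-\eta]$ and $[1-\eta,1]$ into $N$ equal parts, and pull the product grid back by $Z$. This gives a product grid on $Q$, with nodes $u_v$ indexed in increasing order by $v\in\{0,\dots,3N^2\}^d$. On each box of this grid, $\omega\circ Z$ and each coordinate of $Z$ vary by at most $\eps$. Hence $g$ varies by at most $2\sqrt d\,\eps$.

For each $v$, choose a closed cell containing $g(u_v)$. Exactly one of its corners $\eps k$, $k\in\Z^d$, satisfies
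\[
k\equiv v\pmod 2,
\]
and we let $G(u_v)$ be this corner. We extend $G$ affinely on the simplices of the standard (Kuhn) triangulation of the grid. The vertices of such a simplex $\Delta$ have indices
\[
v,\quad v+e_{j_1},\quad v+e_{j_1}+e_{j_2},\quad\dots,\quad v+e_{j_1}+\dots+e_{j_d},
\]
where $(j_1,\dots,j_d)$ is a permutation of $(1,\dots,d)$. The successive differences of the values of $G/\eps$ at these vertices are integer vectors congruent to $e_{j_1},\dots,e_{j_d}$ modulo $2$. Their determinant is therefore odd. So $G(\Delta)$ is a nondegenerate simplex with vertices in $\eps\Z^d$, and
\begin{equation}\label{EqSimplex}
\lambda(G(\Delta))\ge\frac{\eps^d}{d!},\qquad\operatorname{diam}G(\Delta)\le4\sqrt d\,\eps,\qquad|g(u)-y|\le r:=3\sqrt d\,\eps
\end{equation}
for all $u\in\Delta$ and $y\in G(\Delta)$. It follows that $G_*\lambda$ has the density
\[
f=\sum_\Delta\frac{\lambda(\Delta)}{\lambda(G(\Delta))}\mathbf 1_{G(\Delta)},
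\]
which is constant on each simplex of $\eps\T$.

On $\Delta$, the derivative $\partial_jG$ is a difference quotient along an edge of the grid. These edges have length at least $\eps^2/2$ in the cores and at least $\eta_0\eps^4$ everywhere. This gives (b).

On a box inside the core of $R$, the chosen cell is always $\sigma(R)$, and the $j$-th coordinate of $G(u_v)$ depends only on the parity of $v_j$. So $G$ is an affine bijection from this box onto $\sigma(R)$, which gives (a). Since $\sigma$ is a permutation, the cores contribute exactly the constant $(1-2\eta)^d$ to $f$.

\emph{Step 3: the contribution of $\W$.} In this step constants do not depend on $\eta_0$. By \eqref{EqSimplex}, the remaining simplices contribute to $f(y)$ at most
\begin{equation}\label{EqWalls}
\frac{d!}{\eps^d}\,\lambda\{u\in\W:|g(u)-y|\le r\}=d!\sum_R\lambda\big\{\xi:\ \omega>0,\ |(1-\omega)y_R+\omega\xi-y|\le r\big\},
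\end{equation}
where $\omega=\omega(\xi)$. We split this sum according to the value of $\omega$.

If $0<\omega(\xi)\le\frac12$, the condition confines $y_R$ to a ball of radius $2r$. The $y_R$ are distinct centers of cells, so at most $C$ of them qualify for each $\xi$. These $\xi$ contribute at most $C\eta$ to \eqref{EqWalls}.

For $\omega>\frac12$, fix $R$ and $s\in[0,\eta/2]$. On the boundary of $[s,1-s]^d$ the function $\omega$ is constant, and the condition confines $\xi$ to a ball of radius $2r$. The part of this boundary in the ball has area at most $C\eps^{d-1}$. Integrating in $s$ and summing over the $\eps^{-d}$ cells gives at most $C\eta/\eps$.

Altogether $|f-1|\le C\eta/\eps=C\eta_0\eps$, and (c) holds if $\eta_0$ is small enough.
\end{proof}

\subsection{Exact correction of the density}

Volume preserving piecewise linear maps between polytopes were studied by Henriques and Pak \cite{HP}. We need a version with fixed boundary and uniform constants, for which we give a direct proof.

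\begin{lemma}\label{LemMoser}
Let $\mathcal P\subset\R^d$ be a triangulated convex polytope with nonempty interior. Let $f,f':\mathcal P\to[\frac12,\frac32]$ be constant on each simplex and have the same integral. Then some piecewise affine homeomorphism of $\mathcal P$, equal to the identity on $\partial\mathcal P$, sends the density $f$ to $f'$. Its Lipschitz constant is bounded in terms of the triangulation only.
\end{lemma}

\begin{proof}
We first exchange mass between two simplices $\Delta_+,\Delta_-$ with a common facet. Their masses are to change from $(a,b)$ to $(a',b')$, where all four numbers are positive and $a+b=a'+b'$. Fix a $(d-1)$-simplex $\Sigma\subset\R^{d-1}\times\{0\}$ of area $d$, with $0$ in its relative interior. Let $\Pi_{a,b}$ be the convex hull of $\Sigma$, $ae_d$ and $-be_d$. It consists of two pyramids over $\Sigma$, of volumes $a$ and $b$. Fix a matching of the vertices of the common facet with those of $\Sigma$. It determines a homeomorphism $A_{a,b}:\Delta_+\cup\Delta_-\to\Pi_{a,b}$ which maps $\Delta_\pm$ affinely onto the two pyramids. This map sends the initial density to the Lebesgue measure.

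The bipyramid $\Pi_{a,b}$ has a second triangulation, into the $d$ simplices spanned by $ae_d$, $-be_d$ and one facet of $\Sigma$. Their volumes depend on $(a,b)$ only through $a+b$. Let $B:\Pi_{a,b}\to\Pi_{a',b'}$ be affine on each of them, fix the vertices of $\Sigma$, and send $ae_d,-be_d$ to $a'e_d,-b'e_d$. Then $B$ preserves volume, and $A_{a',b'}^{-1}\circ B\circ A_{a,b}$ performs the exchange. Each boundary facet of the bipyramid belongs to both triangulations. So this composition is affine on each boundary facet of $\Delta_+\cup\Delta_-$ and fixes its vertices, and it extends by the identity to $\mathcal P$. Its gradient is bounded when $a,b,a',b'$ stay in a compact subset of $(0,\infty)$.

In general, choose a spanning tree of the adjacency graph of the simplices. One passes from $f$ to $f'$ by transferring along each edge of the tree a signed mass, of size at most the volume of $\mathcal P$. We do this in $M$ rounds, transferring the fraction $1/M$ along each edge in each round. Between rounds the density is a convex combination of $f$ and $f'$. If $M$ is large, depending only on the triangulation, all intermediate densities lie in $[\frac14,2]$. We have composed a bounded number of maps with bounded gradients on a convex set.
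\end{proof}

\begin{lemma}\label{LemCorrect}
Let $f$ be as in Lemma \ref{LemParity}(c). There is a piecewise affine map $\Psi:Q\to Q$ with $\Psi_*(f\lambda)=\lambda$, $\Lip(\Psi)\le C$ and $|\Psi-\Id|\le C\eps$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{LemMoser} to single cells and to unions of two adjacent cells, triangulated by $\eps\T$. Up to translation and scaling there are only $d+1$ such triangulated polytopes, so the Lipschitz constants are uniform. Maps acting on polytopes with disjoint interiors glue together, since they fix the boundaries.

First replace $f$ by its mean on each cell. Next consider a row of cells in the direction $e_1$, with densities $f_1,\dots,f_N$ and mean $\bar f$. The numbers $\phi_k=\sum_{l\le k}(f_l-\bar f)$ satisfy $\phi_0=\phi_N=0$ and $|\phi_k|\le N\eps/4=\frac14$. In all rows at once, transfer the mass $\eps^d\phi_k$ from cell $k$ to cell $k+1$, first for all odd $k$ and then for all even $k$. The densities stay in $[\frac12,\frac32]$, and the final one is $f_k-\phi_k+\phi_{k-1}=\bar f$.

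The new density is still within $\eps/8$ of $1$, so we can repeat this in the directions $e_2,\dots,e_d$. At the end the density equals $1$. We have composed $2d+1$ maps, each of which is $C$-Lipschitz and moves points by at most $C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMaps} for $d\ge2$]
Take $\sigma_2,\dots,\sigma_n$ from Lemma \ref{LemPerm} and $\W$ from Lemma \ref{LemParity}. For each $\sigma_i$, let $G_i$ and $\Psi_i$ be given by Lemmas \ref{LemParity} and \ref{LemCorrect}, and put $S_i=\Psi_i\circ G_i$. Then $S_i$ preserves $\lambda$, and (1) and (2) hold. If $u$ is in the core of $R$, then $S_i(u)$ is within $C\eps$ of $\sigma_i(R)$, so (3) follows from Lemma \ref{LemPerm}.
\end{proof}

\end{document}
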